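# The KKM property of derivatives and mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every locally Lipschitz real function on an open subset of a normed space, we prove that the norm × weak* graph closure of its Michel–Penot subdifferential has the KKM property on convex subsets. For a differentiable function this map is the closure of the derivative, and its values need not be convex. One consequence is a Brouwer theorem for derivatives: if $f$ is differentiable with locally bounded gradient on a bounded open convex set $O\subset\mathbb R^n$, and $g:O\times\mathbb R^n\to\overline O$ is continuous, then $\inf_y\|y-g(y,\nabla f(y))\|=0$. We also treat products, compositions and mixed variational relation problems. The same method gives Palais–Smale sequences at mountain pass and finite-dimensional linking levels of Fréchet differentiable functionals on Banach spaces, without continuity of the derivative.

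*Keywords:* KKM property; Variational relation; Darboux property; Michel–Penot subdifferential; Mountain pass theorem

## 1. Introduction

Let $X$ be a topological space, $Y$ a convex set and $W,\Gamma:Y\rightrightarrows X$ set-valued maps. The map $\Gamma$ is *$W$-KKM* if $W(\operatorname{co}A)\subseteq\Gamma(A)$ for every finite $A\subseteq Y$. The map $W$ has the *KKM property* if $\{\operatorname{cl}\Gamma(y):y\in Y\}$ has the finite intersection property for every such $\Gamma$ (Park [1], Chang and Yen [2]). Balaj and Luc [3] reduced their mixed variational relation problems to the following inclusion problem, in which $Q_1,Q_2,U:X\rightrightarrows Y$:

(VI) Find $\bar x\in X$ such that $\bar x\in W\circ Q_1(\bar x)$ and $Q_2(\bar x)\subseteq U(\bar x)$.

Their Theorem 5 solves (VI), under closedness and convexity conditions, when $W$ has the KKM property. They list three ways of verifying this property when $X$ is convex [3, Proposition 4]:

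(a) the image of each convex set has convex closure (Jeng, Huang and Zhang [4]);

(b) the values are convex and the fibers are open;

(c) the map is upper semicontinuous with compact convex values.

Only (a) is free of continuity. For a real function on an interval it is an intermediate value property, so by Darboux's theorem every derivative satisfies it. In several variables a gradient, and even the closure of a gradient, can violate all three conditions (Example 13).

We show that the KKM property nevertheless survives in every dimension. For a differentiable function $f$ with locally bounded gradient on an open set $O\subseteq\mathbb R^n$, put
$$Df(y)=\{\lim\nabla f(y_k):y_k\to y\}.$$
Our main result, Theorem 7, implies that $Df$ has the KKM property on every convex subset of $O$. The theorem covers all locally Lipschitz functions on normed spaces, with the Michel–Penot subdifferential and weak* limits. Under conditions of the type used in [3], it solves the following mixed problem on a compact convex set $Y\subset O$:

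(M) Find $\bar x=(\bar y,\bar\xi)$ such that

(i) $\bar\xi\in Df(\bar y)$ and $\bar y\in Q_1(\bar x)$;

(ii) the relation $r(\bar x,y,z)$ holds for all $y\in Q_2(\bar x)$ and $z\in P(\bar x,y)$.

Here are two instances.

**Example 1.** Let $g:O\times\mathbb R^n\to Y$ be continuous. A solution of $\bar y=g(\bar y,\bar\xi)$ with $\bar\xi\in Df(\bar y)$ gives points $y_k\to\bar y$ such that
$$y_k-g(y_k,\nabla f(y_k))\to0 .$$
Criterion (c) applies to the Clarke subdifferential $\operatorname{co}Df$. However, the vector $\bar\xi$ that it provides may be far from every value of $\nabla f$.

**Example 2.** Player $i$ chooses $y_i$ in a compact convex set $Y_i\subset\mathbb R^{n_i}$. The cost $f_i$ is continuous near $\prod_jY_j$ and differentiable in $y_i$, with locally bounded partial gradient. We seek a profile $\bar y$ such that, for each $i$, some cluster value $\bar\xi_i$ of $\nabla_if_i$ at $\bar y$ satisfies $\langle\bar\xi_i,y_i-\bar y_i\rangle\ge0$ for all $y_i\in Y_i$.

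The closest earlier result is Malý's Darboux theorem [5]: the Fréchet derivative of a real function maps closed convex sets with nonempty interior onto connected sets. It needs neither closure nor boundedness, but connectedness controls only coverings by two sets. On an interval, the composition of two derivatives has a fixed point, as shown by Csörnyei, O'Neil and Preiss [6] and by Elekes, Keleti and Prokaj [7]. To our knowledge, no KKM or Brouwer theorem was available for derivatives in several variables.

The proof rests on a deformation theorem, which also applies to critical point theory. The mountain pass theorem was proved for $C^1$ functionals in [8], and for norm-to-weak* continuous derivatives in [9]. The nonsmooth theories [10,11] replace the derivative by the Clarke subdifferential or the weak slope. We obtain small values of the derivative itself, assuming only Fréchet differentiability. The idea of detecting covectors through the topology of sublevel sets appears in [11] and in Vichery's homological subdifferential [12]. That sets of covectors detected in this way are topologically large is familiar from microlocal sheaf theory (see [13]), although we use no result of that theory.

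Section 2 contains the deformation theorem. In Section 3 we prove the KKM property and solve (M). Section 4 treats particular cases and shows the limits of the result. The last section concerns min-max levels.

## 2. Continuous descent

All spaces are real, $B(y,r)$ denotes an open ball, and $s^+=\max\{s,0\}$. The dual $E^*$ of a normed space $E$ carries the weak* topology unless a norm is written.

If $h$ is $\ell$-Lipschitz near $y\in E$, its Michel–Penot derivative and subdifferential are
$$h^\diamond(y;e)=\sup_{v\in E}\limsup_{s\downarrow0}\frac{h(y+sv+se)-h(y+sv)}{s},\qquad \partial h(y)=\{\xi\in E^*:\xi\le h^\diamond(y;\cdot)\}.$$
We use the following facts from [14]. The function $h^\diamond(y;\cdot)$ is sublinear and at most $\ell\|\cdot\|$. It is the support function of the nonempty compact convex set $\partial h(y)$. If $h$ is Gâteaux differentiable at $y$, then $\partial h(y)=\{h'(y)\}$.

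**Definition 1.** A real function $h$ defined near $y\in E$ *descends at rate $c>0$ at $y$* if there is a unit vector $e$ such that, for every $\varepsilon>0$ and all sufficiently small $r>0$,
$$h(y'+se)\le h(y')-cs+\varepsilon r\qquad\text{for all } y'\in B(y,r),\ 0\le s\le r. \tag{1}$$

Because of the error term, short steps in the direction $e$ may increase $h$. So these directions cannot simply be glued by a partition of unity. Note that adding an $\ell$-Lipschitz function, with $\ell<c$, leaves a function that descends at rate $c-\ell$.

**Lemma 3.** *Let $c>0$.*

(i) *If $h$ is Fréchet differentiable at $y$ and $\|h'(y)\|>c$, then $h$ descends at rate $c$ at $y$.*

(ii) *If $h$ is Lipschitz near $y\in\mathbb R^n$ and $\operatorname{dist}(\xi,\partial h(y))\ge c$, then $h-\langle\xi,\cdot\rangle$ descends at rate $c$ at $y$.*

**Proof.** (i) Choose a unit vector $e$ with $h'(y)e\le-c$. Then $h(y'+se)-h(y')=s\,h'(y)e+o(r)$, uniformly over the range in (1).

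(ii) Put $w=h-\langle\xi,\cdot\rangle$. By separation there is a unit vector $e$ with $w^\diamond(y;e)\le-c$. If (1) fails for $w$, there are $\varepsilon>0$, $r_k\downarrow0$, $\|v_k\|\le1$ and $s_k\in[0,1]$ with
$$w(y+r_kv_k+r_ks_ke)-w(y+r_kv_k)>r_k(-cs_k+\varepsilon).$$
We may assume that $v_k\to v$ and $s_k\to s$. The Lipschitz condition gives $w^\diamond(y;se)\ge-cs+\varepsilon$, a contradiction. $\square$

The next lemma concentrates an obstruction at a single point. Given a family $\mathcal C$ of nonempty compact subsets of a metric space, call a function *feasible* if it is negative throughout some member of $\mathcal C$.

**Lemma 4.** *Let $(M,d)$ be a metric space and $u:M\to\mathbb R$ a continuous function. Let $\psi\ge0$ be bounded and $a$-Lipschitz, $a>0$, with complete support. Suppose that $u$ is feasible and $u+\psi$ is not. Then there are an $a$-Lipschitz function $\varphi$ with $0\le\varphi\le\psi$, and a point $p\in\operatorname{supp}\psi$, such that $v=u+\varphi$ has the following properties:*

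(i) *$v$ is not feasible, and $v(p)=0$;*

(ii) *for every $\eta>0$ and every neighborhood $N$ of $p$, there is $C\in\mathcal C$ with $v<\eta$ on $C$ and $v<0$ on $C\setminus N$.*

**Proof.** Consider the $a$-Lipschitz functions $\varphi$ between $0$ and $\psi$ for which $u+\varphi$ is not feasible. This class contains $\psi$. It also contains the infimum of each of its chains. Indeed, for each $C\in\mathcal C$, the nonempty compact sets $C\cap\{u+\varphi\ge0\}$ are nested along the chain and so have a common point. By Zorn's lemma the class has a minimal element $\varphi$. Since $u$ is feasible, $\varphi\ne0$.

Ekeland's principle [15], applied to $-\varphi$ on $\operatorname{supp}\psi$, gives a point $p$ with
$$\varphi(p)>0,\qquad \varphi\le\varphi(p)+\tfrac a2\,d(\cdot,p).$$
The second inequality holds on all of $M$, because $\varphi$ vanishes outside $\operatorname{supp}\psi$.

For $0<\eta<\varphi(p)$ set $\varphi_\eta=\min\{\varphi,\ \varphi(p)-\eta+a\,d(\cdot,p)\}$. This function is nonnegative, $a$-Lipschitz, and smaller than $\varphi$ at $p$. By minimality, $u+\varphi_\eta<0$ on some $C_\eta\in\mathcal C$. Hence
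$$v<\varphi-\varphi_\eta\le\bigl(\eta-\tfrac a2\,d(\cdot,p)\bigr)^+\quad\text{on }C_\eta .$$
Taking $\eta$ small proves (ii). Since $v$ is not feasible, $C_\eta$ contains a point $p_\eta$ with $0\le v(p_\eta)<\eta-\frac a2d(p_\eta,p)$. Letting $\eta\to0$ gives $v(p)=0$. $\square$

Let $K$ be a compact metric space and $O\subseteq E$ an open set. By a *family* we mean a continuous function $w:K\times O\to\mathbb R$ such that $\sup_{y\in O}|w(z,y)-w(z_0,y)|\to0$ as $z\to z_0$, for each $z_0\in K$.

**Theorem 5.** *Let $E$ be a Banach space, $K$ a compact polyhedron, $w:K\times O\to\mathbb R$ a family and $\gamma:K\to O$ a continuous map. Put $w_0(z)=w(z,\gamma(z))$. Assume that, for some $c,t>0$:*

(i) *$B(\gamma(z),t)\subseteq O$ for every $z\in K$;*

(ii) *$w(z,\cdot)$ descends at rate $c$ at $y$ whenever $\|y-\gamma(z)\|<t$ and $|w(z,y)-w_0(z)|<ct$.*

*Then for every $\delta>0$ there is a continuous map $H:K\times[0,1]\to O$ such that $H(\cdot,0)=\gamma$ and, for all $z$ and $\tau$,*
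$$\|H(z,\tau)-\gamma(z)\|<t,\qquad w(z,H(z,\tau))<w_0(z)+\delta,\qquad w(z,H(z,1))<w_0(z)-\frac{ct}4 .$$

**Proof.** We use induction on $\dim K$, simultaneously for all choices of the other data. The statement is trivial for the empty polyhedron. We may assume that $\delta<ct/10$.

*Step 1: concentration.* Give $M=K\times O$ the metric
$$d_K(z,z')+\|\gamma(z)-\gamma(z')\|+\|y-y'\|,$$
and consider the open set
$$\mathcal D=\{(z,y):\|y-\gamma(z)\|<t,\ w(z,y)<w_0(z)+\delta\}.$$
Let $\mathcal H$ be the set of continuous maps $\alpha:K\to O$ that can be joined to $\gamma$ by a homotopy whose graphs lie in $\mathcal D$. Let $\mathcal C$ consist of the graphs of these maps. Put $a=c/3$ and
$$u(z,y)=w(z,y)-w_0(z)+a\|y-\gamma(z)\|-\frac\delta2,\qquad \psi(z,y)=a\Bigl(\frac{9t}{10}-\|y-\gamma(z)\|\Bigr)^+.$$
We have $u+\psi\ge w-w_0+ct/4$, so it suffices to prove that $u+\psi$ is feasible. Suppose that it is not.

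The function $u$ is negative on the graph of $\gamma$. The function $\psi$ is bounded and $a$-Lipschitz, and its support is complete by (i). Lemma 4 therefore provides $v=u+\varphi$ and $p=(z_0,y_0)$. The function $v$ is again a family.

From $p\in\operatorname{supp}\psi$, $v(p)=0$ and $0\le\varphi\le\psi$ we obtain
$$\|y_0-\gamma(z_0)\|\le\frac{9t}{10},\qquad \frac\delta2-\frac{3ct}{10}\le w(p)-w_0(z_0)\le\frac\delta2 .$$
Thus $p$ belongs to the open set $\mathcal D'=\mathcal D\cap\{w>w_0-ct\}$. The difference $v-w$ is $2a$-Lipschitz in $y$. So by (ii), $v(z,\cdot)$ descends at rate $a$ at $y$ for every $(z,y)\in\mathcal D'$.

We can now choose a unit vector $e$, a radius $r>0$ and an open neighborhood $K_0$ of $z_0$ such that
$$K_0\times B(y_0,2r)\subseteq\mathcal D', \tag{2}$$
$$v(z,y+se)\le v(z,y)-as+\frac{ar}{10}\qquad(z\in K_0,\ y\in B(y_0,r),\ 0\le s\le r). \tag{3}$$
To get (3), first fix $r$ so that it holds at $z_0$ with error $ar/20$. Then shrink $K_0$, using that $v$ is a family.

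By Lemma 4(ii) there is $\alpha\in\mathcal H$ such that $v(z,\alpha(z))<ar/2$ on $K$, and such that the compact set
$$A=\{z:v(z,\alpha(z))\ge0\}$$
lies in the open set $K_1=\{z\in K_0:\alpha(z)\in B(y_0,r/2)\}$. By (3),
$$v(z,\alpha(z)+re)<0\qquad(z\in K_1). \tag{4}$$

*Step 2: passing from $\alpha$ to $\alpha+re$ in lower dimension.* Triangulate $K$ so finely that every closed simplex meeting $A$ lies in $K_1$. Let $N$ be the union of the closed simplices that meet $A$, let $N'$ be the union of those that do not, and let $L=N\cap N'$. Each simplex of $L$ misses $A$ and is a face of a simplex meeting $A$, hence a proper face. Consequently $\dim L<\dim K$.

Suppose that $L\neq\emptyset$. Apply the induction hypothesis to $L$, $v$ and $\alpha|_L$, with rate $a$, radius $r/2$ and tolerance $-\max_{z\in L}v(z,\alpha(z))>0$. Its assumptions hold by (2). We obtain a homotopy $H'$ from $\alpha|_L$, with values in $B(y_0,r)$, such that
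$$v(z,H'(z,\tau))<0,\qquad v(z,H'(z,1))<-\frac{ar}8 .$$
For $z\in L$ define
$$G(z,\tau)=\begin{cases}H'(z,\tau),&0\le\tau\le1,\\ H'(z,1)+(\tau-1)re,&1\le\tau\le2,\\ H'(z,3-\tau)+re,&2\le\tau\le3.\end{cases}$$
This path joins $\alpha(z)$ to $\alpha(z)+re$. By (3), the value of $v$ is less than $-ar/8+ar/10$ on the second piece and less than $-ar+ar/10$ on the third. Therefore
$$G(z,\tau)\in B(y_0,2r),\qquad v(z,G(z,\tau))<0\qquad(0\le\tau\le3). \tag{5}$$

*Step 3: gluing.* Let $\pi$ retract a relatively open neighborhood $N_1$ of $L$ in $N$ onto $L$. Extend $G$ to $N_1\times[0,3]$ by
$$G(z,\tau)=\alpha(z)+G(\pi z,\tau)-\alpha(\pi z).$$
The endpoints are still $\alpha(z)$ and $\alpha(z)+re$. By compactness, (5) remains true on $N_1$ once $N_1$ is small enough. Choose a continuous $\kappa:N\to[0,3]$ equal to $0$ on $L$ and to $3$ near $N\setminus N_1$. If $L=\emptyset$, take $N_1=\emptyset$. Define
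$$\beta(z)=\begin{cases}\alpha(z),&z\in N',\\ G(z,\kappa(z)),&z\in N_1,\\ \alpha(z)+re,&z\in N\setminus N_1.\end{cases}$$
The map $\beta$ is continuous. By (4), (5) and the definition of $A$, the function $v$ is negative on its graph. For $z\in N$ the segment $[\alpha(z),\beta(z)]$ lies in $B(y_0,2r)$, so $\beta\in\mathcal H$ by (2). Thus $v$ is feasible, which contradicts Lemma 4(i). $\square$

## 3. Existence of solutions to the mixed problem

To treat several relations at once, we allow the function to depend on a parameter.

**Definition 2.** Let $O$ be an open subset of a normed space $E$. A continuous function $f:O\times O\to\mathbb R$ is a *locally Lipschitz bifunction* if each point of $O\times O$ has a neighborhood on which $f$ is Lipschitz in the second variable, with a constant independent of the first.

Write $\partial f(x,y)$ for the Michel–Penot subdifferential of $f(x,\cdot)$ at $y$. Let $Df(y)$ be the set of weak* limits of nets
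$$\xi_\nu\in\partial f(x_\nu,y_\nu),\qquad x_\nu\to y,\quad y_\nu\to y .$$

A locally Lipschitz function of one variable is regarded as a bifunction independent of $x$. Then $Df$ is the graph closure of $\partial f$, in agreement with the Introduction. In all cases $Df$ has nonempty values and closed graph, and it is locally bounded in norm. By Alaoglu's theorem, its graph over a compact set is compact.

We begin in finite dimensions, where $\deg$ denotes the Brouwer degree.

**Theorem 6.** *Let $O\subseteq\mathbb R^n$ be open, $f$ a locally Lipschitz bifunction on $O\times O$, and $\Omega$ a bounded open set with $\overline\Omega\subset O$. Assume that $V:[0,1]\times\overline\Omega\times\mathbb R^n\to\mathbb R^n$ is continuous and satisfies the following conditions:*

(i) *$V(\tau,y,\xi)\ne0$ whenever $\tau\in[0,1]$, $y\in\partial\Omega$ and $\xi\in Df(y)$;*

(ii) *$V(0,y,\xi)=V_0(y)$ is independent of $\xi$, and $\deg(V_0,\Omega,0)\ne0$.*

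*Then $V(1,y,\xi)=0$ for some $y\in\Omega$ and $\xi\in Df(y)$.*

**Proof.** By compactness there are $t_0,\ell>0$ with two properties. First, the open $2t_0$-neighborhood $O'$ of $\overline\Omega$ has closure in $O$. Second, $f(x,\cdot)$ is $\ell$-Lipschitz on $B(y,2t_0)$ whenever $y\in\overline\Omega$ and $x\in B(y,2t_0)$. In particular $\|\xi\|\le\ell$ for $\xi\in Df(\overline\Omega)$.

Put $B=B(0,\ell+1)$ and suppose that the conclusion fails. Let $\Sigma$ consist of those $(y,\xi)\in\overline\Omega\times\overline B$ for which at least one of the following holds:

- $V(1,y,\xi)=0$;
- $y\in\partial\Omega$ and $V(\tau,y,\xi)=0$ for some $\tau$;
- $\xi\in\partial B$.

The set $\Sigma$ is compact and misses the graph of $Df$. Hence there is $t\in(0,t_0)$ such that
$$\operatorname{dist}(\xi_1,\partial f(x,y))\ge2t\qquad\text{if }(y_1,\xi_1)\in\Sigma\text{ and }x,y\in B(y_1,2t). \tag{6}$$
Otherwise, letting $t\to0$ would produce a point of $\Sigma$ in that graph.

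Choose a compact polyhedron $K\supseteq\Sigma$ whose points are at distance less than $t$ from $\Sigma$. For $z=(x,\xi)\in K$ and $y\in O'$ put
$$\gamma(z)=x,\qquad w(z,y)=f(x,y)-\langle\xi,y\rangle .$$
By uniform continuity, $w$ is a family. By (6) and Lemma 3(ii), $w(z,\cdot)$ descends at rate $t$ at each point of $B(x,t)$. Apply Theorem 5 and set $\sigma=H(\cdot,1)-\gamma$. The map $\sigma$ is continuous, and on $\Sigma$ it satisfies
$$\|\sigma(y,\xi)\|<t,\qquad f(y,y+\sigma(y,\xi))-f(y,y)<\langle\xi,\sigma(y,\xi)\rangle. \tag{7}$$

In particular $\sigma\ne0$ on $\Sigma$. Moreover, for $\xi\in\partial B$ the vector $\sigma(y,\xi)$ is not a negative multiple of $\xi$, since (7) would then give $-\ell\|\sigma\|<-(\ell+1)\|\sigma\|$.

Extend $\sigma|_\Sigma$ continuously to $\overline\Omega\times\overline B$. The homotopy
$$(y,\xi)\mapsto\bigl(V(\tau,y,\xi),\ \sigma(y,\xi)\bigr)$$
has no zero on the boundary of $\Omega\times B$, because such a zero would belong to $\Sigma$. The homotopy
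$$(y,\xi)\mapsto\bigl(V_0(y),\ (1-\tau)\sigma(y,\xi)+\tau\xi\bigr)$$
has none either: its first component is nonzero when $y\in\partial\Omega$, and its second is nonzero when $\xi\in\partial B$. Homotopy invariance and the product formula give
$$\deg\bigl((V(1,\cdot,\cdot),\sigma),\ \Omega\times B,\ 0\bigr)=\deg(V_0,\Omega,0)\ne0 .$$
So $V(1,\cdot,\cdot)$ and $\sigma$ have a common zero. This zero belongs to $\Sigma$, where $\sigma\ne0$, a contradiction. $\square$

The following is our main result.

**Theorem 7.** *Let $O$ be an open subset of a normed space $E$, let $Y\subseteq O$ be nonempty and convex, and let $f$ be a locally Lipschitz bifunction on $O\times O$. Then both*
$$W:Y\rightrightarrows Y\times E^*,\quad W(y)=\{y\}\times Df(y),\qquad\text{and}\qquad Df:Y\rightrightarrows E^*$$
*have the KKM property.*

**Proof.** Suppose that $\Gamma$ is $W$-KKM and that $\bigcap_{i=1}^m\operatorname{cl}\Gamma(y_i)=\emptyset$. Put $\Delta=\operatorname{co}\{y_1,\dots,y_m\}$. The compact set $W(\Delta)$ is covered by finitely many basic open sets $N_j$ of $Y\times E^*$, each disjoint from some $\Gamma(y_{i(j)})$. These basic sets test $\xi$ on only finitely many vectors. Let $F$ be the span of those vectors and the $y_i$. Then membership of $(y,\xi)$ in $N_j$ depends only on $(y,\xi|_F)$.

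The $N_j$ therefore induce an open cover of the compact set
$$G=\{(y,\xi|_F):(y,\xi)\in W(\Delta)\}\subset F\times F^*.$$
Take a subordinate partition of unity $\{\lambda_j\}$ and put $g=\sum_j\lambda_jy_{i(j)}:G\to\Delta$. By Tietze's theorem and a retraction onto $\Delta$, extend $g$ to a continuous map $F\times F^*\to\Delta$.

Identify $F$ with a Euclidean space, and let $f_F$ be the restriction of $f$ to $(O\cap F)^2$. Let $\Omega$ be a bounded open neighborhood of $\Delta$ in $F$ with $\overline\Omega\subset O$. Theorem 6 applies to $f_F$ and
$$V(\tau,y,\zeta)=y-(1-\tau)y_1-\tau g(y,\zeta),$$
since every zero of $V$ has $y\in\Delta$. We obtain $y\in\Delta$ and $\zeta\in Df_F(y)$ with $y=g(y,\zeta)$.

Write $\zeta=\lim\zeta_k$, where $\zeta_k\in\partial f_F(x^k,y^k)$ and $x^k,y^k\to y$. On $F$, the Michel–Penot derivative of a restriction is at most that of the original function. By the Hahn–Banach theorem, $\zeta_k$ extends to some $\xi_k\in\partial f(x^k,y^k)$. The sequence $(\xi_k)$ is bounded, so it has a weak* cluster point $\xi$. Then $\xi\in Df(y)$ and $\xi|_F=\zeta$. In particular $(y,\zeta)\in G$.

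It follows that $y\in\operatorname{co}\{y_{i(j)}:\lambda_j(y,\zeta)>0\}$. Since $\Gamma$ is $W$-KKM, we have $(y,\xi)\in\Gamma(y_{i(j)})$ for one such index $j$. But $(y,\xi)\in N_j$, a contradiction.

Finally, if $\Gamma$ is $Df$-KKM, then $y\mapsto Y\times\Gamma(y)$ is $W$-KKM. This gives the assertion for $Df$. $\square$

A map containing a map with the KKM property has that property too. We use this to state the existence theorem for (M) in a form that also covers systems.

**Theorem 8.** *Let $f$ and $Y$ be as in Theorem 7, with $Y$ compact. Let $S:Y\rightrightarrows E^*$ have compact graph $X$ and contain $Df|_Y$; for example, $S=Df|_Y$. Let $Z$ be a set, $r$ a relation on $X\times Y\times Z$, and $P:X\times Y\rightrightarrows Z$, $Q_1,Q_2:X\rightrightarrows Y$ set-valued maps. Put*
$$U(x)=\{y\in Y:r(x,y,z)\text{ holds for all }z\in P(x,y)\}.$$
*Assume that:*

(i) *$\{(y,\xi)\in X:y\in Q_1(y,\xi)\}$ is closed;*

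(ii) *$Q_2$ has nonempty values and open fibers, and $\operatorname{co}Q_2(x)\subseteq Q_1(x)$ on $X$;*

(iii) *$U^{-1}(y)$ is closed for each $y\in Y$;*

(iv) *$A\cap U(y,\xi)\ne\emptyset$ whenever $A\subseteq Y$ is finite, $y\in\operatorname{co}A$ and $\xi\in S(y)$.*

*Then there is $\bar x=(\bar y,\bar\xi)\in X$ such that $\bar y\in Q_1(\bar x)$ and $Q_2(\bar x)\subseteq U(\bar x)$.*

**Proof.** We follow the argument of [3, Theorem 5]. Denote the set in (i) by $X_0$, and define the closed sets
$$\Gamma(y')=\bigl(X\setminus Q_2^{-1}(y')\bigr)\cup\bigl(X_0\cap U^{-1}(y')\bigr),\qquad y'\in Y.$$
Let $A\subseteq Y$ be finite, $y\in\operatorname{co}A$ and $x=(y,\xi)\in X$. If $A\not\subseteq Q_2(x)$, then $x\in\Gamma(A)$. Otherwise $x\in X_0$ by (ii), and $x\in\Gamma(A)$ by (iv). Thus $\Gamma$ is $W$-KKM for the map $W$ of Theorem 7.

By that theorem and compactness, all the sets $\Gamma(y')$ contain a common point $\bar x$. For each $y'$ in the nonempty set $Q_2(\bar x)$, we get $\bar x\in X_0$ and $y'\in U(\bar x)$. $\square$

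**Remark 1.** The proof is unchanged if "for all $z$" is replaced by "for some $z$" in the definition of $U$. So the weak form of (M) is covered as well.

## 4. Particular cases

We first obtain a theorem of Kakutani type, which settles Example 1.

**Corollary 9.** *Let $Y$ and $X$ be as in Theorem 8, and let $Q:X\rightrightarrows Y$ be upper semicontinuous with nonempty closed convex values. Then $y\in Q(y,\xi)$ for some $(y,\xi)\in X$.*

**Proof.** Suppose not. By strict separation, upper semicontinuity and compactness, there are closed sets $N_1,\dots,N_k$ covering $X$ and open half-spaces $H_1,\dots,H_k$ such that
$$Q(y,\xi)\subseteq H_j\quad\text{and}\quad y\notin H_j\qquad\text{for }(y,\xi)\in N_j.$$
Put $Q_1(x)=Q_2(x)=Y\cap\bigcap\{H_j:x\in N_j\}$. This set is convex and contains $Q(x)$. The fibers $Q_2^{-1}(y)=X\setminus\bigcup\{N_j:y\notin H_j\}$ are open. The set in Theorem 8(i) is empty, hence closed. Theorem 8, with a relation that always holds, produces a point of this set, a contradiction. $\square$

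**Corollary 10.** *Let $O\subset\mathbb R^n$ be nonempty, bounded, open and convex. Let $f:O\to\mathbb R$ be differentiable with locally bounded gradient, and let $g:O\times\mathbb R^n\to\overline O$ be continuous. Then*
$$\inf_{y\in O}\|y-g(y,\nabla f(y))\|=0 .$$

**Proof.** Fix $y_0\in O$ and $0<\lambda<1$. The set $Y=(1-\lambda)y_0+\lambda\overline O$ is compact, convex and contained in $O$. Corollary 9 gives $\bar y\in Y$ and $\bar\xi\in Df(\bar y)$ with
$$\bar y=(1-\lambda)y_0+\lambda g(\bar y,\bar\xi).$$
Take $y_k\to\bar y$ with $\nabla f(y_k)\to\bar\xi$. Then
$$\lim\|y_k-g(y_k,\nabla f(y_k))\|\le(1-\lambda)\operatorname{diam}O,$$
and we let $\lambda\to1$. $\square$

Next let $O=\prod_{i=1}^mO_i$, where $O_i$ is open in a normed space $E_i$. Let $f_i:O\to\mathbb R$ be continuous and locally Lipschitz in $y_i$, locally uniformly in the other variables. Denote by $D_if_i:O\rightrightarrows E_i^*$ the graph closure of its Michel–Penot subdifferential with respect to $y_i$. Part (ii) of the next corollary settles Example 2.

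**Corollary 11.** *Under these assumptions:*

(i) *the map $S(y)=\prod_iD_if_i(y)$ has the KKM property on every convex subset of $O$;*

(ii) *if the sets $Y_i\subset O_i$ are nonempty, compact and convex, there are $\bar y\in\prod_iY_i$ and $\bar\xi_i\in D_if_i(\bar y)$ such that $\langle\bar\xi_i,y_i-\bar y_i\rangle\ge0$ for all $i$ and all $y_i\in Y_i$.*

**Proof.** Consider the Nikaidô–Isoda bifunction
$$f(x,y)=\sum_if_i(x_1,\dots,x_{i-1},y_i,x_{i+1},\dots,x_m).$$
Testing on directions in $E_i$ shows that the $i$th component of any $\xi\in\partial f(x,y)$ lies in the subdifferential of the $i$th summand with respect to $y_i$. Hence $Df(y)\subseteq S(y)$, and Theorem 7 gives (i).

For (ii), apply Theorem 8 with $Q_1=Q_2\equiv\prod_iY_i$ and
$$U(y,\xi)=\{y':\langle\xi,y'-y\rangle\ge0\}.$$
The graph of $S$ over $\prod_iY_i$ is compact and norm bounded, so the pairing is continuous on it. This gives condition (iii) of that theorem. Condition (iv) follows by linearity. Now vary one coordinate at a time. $\square$

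**Corollary 12.** *For $1\le i\le m$, let $f_i:O_i\to\mathbb R$ be locally Lipschitz and let $Y_i\subset O_i$ be nonempty, compact and convex. Let $g_i:Df_i(Y_i)\to Y_{i+1}$ be weak\*-to-norm continuous for $i<m$, and put*
$$T=Df_m\circ g_{m-1}\circ\cdots\circ g_1\circ Df_1:Y_1\rightrightarrows E_m^* .$$
*Then $g\circ T$ has a fixed point for every weak\*-to-norm continuous $g:Df_m(Y_m)\to Y_1$, and $T$ has the KKM property.*

**Proof.** As in the preceding proof, $S(y)=\prod_iDf_i(y_i)$ contains $Df(y)$ for $f(y)=\sum_if_i(y_i)$. Corollary 9, applied to
$$Q(y,\xi)=\bigl(g(\xi_m),g_1(\xi_1),\dots,g_{m-1}(\xi_{m-1})\bigr),$$
gives the fixed point.

Suppose that $\Gamma$ is $T$-KKM and that $\bigcap_{j=1}^k\operatorname{cl}\Gamma(a_j)=\emptyset$. On the compact set $Df_m(Y_m)$, take a partition of unity $\{\lambda_j\}$ subordinate to the complements of these closures. Put $g=\sum_j\lambda_ja_j$. By the first assertion there is $\xi\in T(g(\xi))$. Then $\xi\in\Gamma(a_j)$ for some $j$ with $\lambda_j(\xi)>0$, which is impossible. $\square$

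The next example shows that criteria (a)–(c) do not yield Theorem 7.

**Example 13.** Take an even, compactly supported $C^1$ function $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ and $\max|\beta'|=3$, such that $|\beta'|\le1$ wherever $\beta>1/3$. Put $b(s,t)=\beta(s)\beta(t)$. The compact set $\nabla b(\mathbb R^2)$ contains $(3,0)$ and $(0,3)$. Each of its points has a coordinate of modulus at most $1$, so it is not convex.

For large $j_0$, the summands of
$$f(s,t)=\sum_{j\ge j_0}4^{-j}\,b\bigl(4^j(s-2^{-j}),\,4^jt\bigr)$$
have disjoint supports, and $f(s,t)=O(s^2)$. Hence $f$ is differentiable with bounded gradient. The set $Df(0)=\nabla f(\mathbb R^2)=\nabla b(\mathbb R^2)$ is not convex.

**Example 14.** Suppose that a map sends a segment into two disjoint closed sets $F_0,F_1$, with one endpoint sent into each. Then it lacks the KKM property: let $\Gamma$ equal $F_0$ and $F_1$ at the endpoints, and the whole space elsewhere. This shows three limits of Theorem 7.

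(i) *The closure is necessary.* Let $f(s,t)=s^4t/(s^4+t^2)$ for $s>0$, and $f(s,t)=0$ for $s\le0$. Since $|f|\le s^2/2$, the function is differentiable everywhere. Its gradient is locally bounded. However, $\nabla f(s,0)$ equals $(0,1)$ for $s>0$ and $(0,0)$ for $s\le0$.

(ii) *The function must be scalar.* Let $h(s)=s^2(\cos\frac1s,\sin\frac1s)$ for $s>0$, and $h(s)=0$ for $s\le0$. Every limit of values of $h'$ is either zero or of norm at least $1$. So the graph closure of $h'$ lacks the KKM property on $[-1,1]$.

(iii) *The Fréchet subdifferential cannot replace $\partial f$.* For $f(s)=-|s|$, its graph closure takes values in $\{-1,1\}$ and lacks the KKM property on $[-1,1]$.

## 5. A min-max problem for differentiable functionals

Theorem 5 requires neither a Lipschitz condition nor a finite-dimensional space. It therefore removes continuity of the derivative from the usual min-max principle.

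**Theorem 15.** *Let $E$ be a Banach space and let $f:E\to\mathbb R$ be Fréchet differentiable. Let $K$ be a compact polyhedron, $K_0\subset K$ a nonempty closed set and $\gamma_0:K_0\to E$ a continuous map. Put*
$$m=\inf_\gamma\max_{z\in K}f(\gamma(z)),$$
*where $\gamma$ runs over the continuous extensions of $\gamma_0$ to $K$. If $m>\max_{K_0}f\circ\gamma_0$, then there is a sequence $(y_k)$ in $E$ such that*
$$f(y_k)\to m,\qquad\|f'(y_k)\|\to0 .$$

**Proof.** Otherwise there are $b,c>0$ such that $\max_{K_0}f\circ\gamma_0<m-b$ and
$$\|f'(y)\|>c\qquad\text{whenever }|f(y)-m|<2b .$$
Choose an extension $\gamma$ with $\max_Kf\circ\gamma<m+b/4$. A sufficiently fine triangulation gives a subpolyhedron $N$ with
$$\{f\circ\gamma\ge m-b/2\}\subseteq N\subseteq\{f\circ\gamma>m-b\}.$$
By Lemma 3(i), Theorem 5 applies on $N$ with $w(z,y)=f(y)$, $t=b/c$ and $\delta=b/4$. Let $H$ be the resulting homotopy.

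Choose a continuous $\kappa:K\to[0,1]$ equal to $0$ on $\{f\circ\gamma\le m-b/2\}$ and to $1$ on $\{f\circ\gamma\ge m-b/4\}$. Set $\gamma'(z)=H(z,\kappa(z))$ on $N$, and $\gamma'=\gamma$ elsewhere. This is a continuous extension of $\gamma_0$.

If $\kappa(z)=1$, then $f(\gamma'(z))<f(\gamma(z))-b/4<m$. If $\kappa(z)<1$, then $f(\gamma'(z))<f(\gamma(z))+b/4<m$. Hence $\max_Kf\circ\gamma'<m$, contrary to the definition of $m$. $\square$

The mountain pass case is $K=[0,1]$ with $K_0=\{0,1\}$. A finite-dimensional ball and its boundary give the saddle point and linking cases. The conclusion concerns the sequence only: since $f'$ may be discontinuous, we do not assert that it vanishes at a limit of $(y_k)$.
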